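# The Taxonomy of Integrator Reach Sets Beyond Box-valued Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haddad and Halder classified the reach set of an $m$ input integrator whose input ranges over a box. We take up this classification, from a single initial state, for any compact input set whose convex hull $\mathcal K$ has nonempty interior. The reach set is a zonoid exactly when $\mathcal K$ is one, and it is never a spectrahedron if some relative degree exceeds two. If all relative degrees are at least two, it is semialgebraic exactly when $\mathcal K$ is a polytope. If they all equal two, it is a spectrahedron exactly when $\mathcal K$ is a polytope whose shadow-vertex paths have at most $m$ edges. We then give explicit matrix inequalities and, for simplices, the volume. We also characterize semialgebraicity when no relative degree equals two. When the relative degrees one and two both occur, the classification remains partial.

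## I. Introduction

Chains of integrators are standard models in motion planning and standard test cases for reachability software. Their inputs are often coupled, for instance by a thrust limit or a shared actuation budget. The exact geometry of their reach sets, however, has been worked out mainly for box-valued inputs, where the chains decouple. For boxes, Haddad and Halder [1] showed that the reach set is a semialgebraic zonoid, argued that it is not a spectrahedron, and computed its volume. We drop the box assumption and ask:

**Q1.** which input sets make the reach set a zonoid, or semialgebraic (Sec. IV-A to IV-C)?

**Q2.** which make it a spectrahedron (Sec. IV-D)?

**Q3.** how much volume is lost when a simplex of inputs is replaced by a box (Sec. V)?

Fix a relative degree vector $r=(r_1,\dots,r_m)$ of positive integers, and let $d:=r_1+\dots+r_m$. The dynamics is

$$\dot x=Ax+Bu,\qquad x\in\mathbb R^d,\qquad u(\cdot)\in\mathcal U\subset\mathbb R^m,\tag{1}$$

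with $(A,B)$ in Brunovsky form, so that $u_j$ drives a chain of $r_j$ integrators. Throughout, $\mathcal U$ is compact and $\mathcal K:=\operatorname{conv}\mathcal U$ has nonempty interior. The reach set from $x_0$ at time $t>0$, under measurable inputs, is

$$\mathcal R:=\exp(tA)x_0+\int_0^t\exp(sA)B\,\mathcal U\,ds.\tag{2}$$

The closest earlier work is [1], with its precursors [2], [3]. For one input, (2) is the body of the Markov moment problem [4]. Later papers use support functions to test intersection under norm-bounded inputs [5], and compute reach sets of single input linear systems [6]. They do not determine which coupled input sets have the properties in Q1 and Q2. Our results give necessary and sufficient conditions. They also correct the non-spectrahedrality statement of [1], which fails for double integrators.

Several ingredients have precedents. That integration can destroy algebraicity goes back to Newton [7], and is known for fiber bodies [8]. Proposition 1 adapts the known fact that tangent hyperplanes at smooth real points of a hyperbolic hypersurface avoid the open hyperbolicity cone [9], [10]. The paths in Theorem 5 are the coherent monotone paths of [11]. For simplices, the inequalities in that theorem are the scheduling inequalities of [12].

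Sec. II collects background, and Sec. III normalizes the reach set. Sec. IV contains the classification, Sec. V the volume formula, and Sec. VI what remains open. The proofs are in the Appendix.

## II. Preliminaries

*1) Support function and faces:* We write $h(a):=\max_{u\in\mathcal K}\langle a,u\rangle$. For a compact convex set $\mathcal C$, the face on which $\langle a,\cdot\rangle$ is maximal is denoted by $\mathcal C^a$.

*2) Zonoid:* A compact convex set is a zonoid if its support function is a linear function plus $\int|\langle a,y\rangle|\,d\mu(y)$, for a finite, compactly supported positive measure $\mu$ [13]. As in [1], this includes translates. Linear images of zonoids are zonoids.

*3) Spectrahedron:* This is a set $\{x\mid M(x)\succeq0\}$, where $M$ is an affine map into the real symmetric matrices. If the set has nonempty interior, $M$ can be chosen positive definite on that interior [14].

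*4) Semialgebraic functions:* We use the following facts from [15].

- **(S1)** First-order constructions, including projections, suprema and limits, preserve semialgebraicity. Semialgebraic families of nonempty sets have semialgebraic selections. In particular, a compact convex set is semialgebraic if and only if its support function is.
- **(S2)** The domain of a semialgebraic function has a finite cylindrical decomposition into analytic cells, on each of which the function is analytic.
- **(S3)** An analytic function on a connected open semialgebraic set is semialgebraic if and only if it is algebraic. By the identity theorem, this may be checked on any nonempty open subset.
- **(S4)** As $\varepsilon\downarrow0$, a semialgebraic function of $\varepsilon$ is eventually zero or asymptotic to $c\varepsilon^q$, with $c\ne0$ and $q\in\mathbb Q$.

Facts (S1), (S2) and (S4) also hold for globally subanalytic sets and functions [16]. This larger class contains all compact subanalytic sets.

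## III. Compact Input Uncertainty

By Aumann's theorem [17], the set (2) is compact and convex, and is unchanged when $\mathcal U$ is replaced by $\mathcal K$. Define

$$\mathcal M:=\Big\{\Big(\int_0^1s^ku_j(s)\,ds\Big)_{1\le j\le m,\ 0\le k<r_j}\ \Big|\ u:[0,1]\to\mathcal K\text{ measurable}\Big\}.\tag{3}$$

Scaling the coordinate $(j,k)$ by $t^{k+1}/k!$ and translating turns $\mathcal M$ into $\mathcal R$. It therefore suffices to classify $\mathcal M$.

We identify linear functionals on $\mathbb R^d$ with the space $\mathcal P$ of polynomial curves $p=(p_1,\dots,p_m)$ satisfying $\deg p_j<r_j$. The support function of $\mathcal M$ is then [1, Prop. 1]

$$H(p)=\int_0^1h(p(s))\,ds.\tag{4}$$

Hence an input $u$ generates a point of the face $\mathcal M^p$ if and only if

$$u(s)\in\mathcal K^{p(s)}\quad\text{for almost every }s.\tag{5}$$

Since $H(p)+H(-p)>0$ for $p\neq0$, the set $\mathcal M$ has nonempty interior. Its projection onto the coordinates with $k=0$ is $\mathcal K$.

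## IV. Taxonomy and Boundary

### A. When $\mathcal R$ is a Zonoid

This question has an elementary answer.

**Theorem 1.** *For every $r$, the set $\mathcal R$ is a zonoid if and only if $\mathcal K$ is a zonoid.*

### B. When $\mathcal R$ is Semialgebraic

Passing from boxes to polytopes is routine. The substance of the next theorem is the converse.

**Theorem 2.** *If $\mathcal K$ is a polytope, then $\mathcal R$ is semialgebraic for every $r$. If all $r_j\ge2$, the following are equivalent:*

*(i) $\mathcal K$ is a polytope;*

*(ii) $\mathcal R$ is semialgebraic;*

*(iii) $\mathcal R$ is subanalytic.*

For example, let $m\ge2$, let all $r_j\ge 2$, and let $\mathcal U$ be the unit $\ell^\alpha$ ball, as in [1, Sec. III]. Then $\mathcal R$ is semialgebraic precisely for $0<\alpha\le1$ and $\alpha=\infty$.

### C. Inputs of Relative Degree One

Curved input sets become possible once some $r_j$ equals one. Suppose that no $r_j$ equals two. Write the argument of $h$ as $(z,w)$, where $z$ collects the coordinates with $r_j\ge3$, and $w$ those with $r_j=1$. Give $z_j$ the weight $r_j-1$, and let $\operatorname{wdeg}$ denote weighted degree.

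Call a function of $z$ *admissible* on an open ball if it has the form

$$P_0(z)+\sum_{i=1}^{N}\frac{P_i(z)}{\ell_i(z)^{\,n_i+1/2}},\qquad \operatorname{wdeg}\ell_i=2,\quad\operatorname{wdeg}P_i\le2n_i-1\quad(i\ge1).\tag{6}$$

Here $N\ge0$ and $n_i\ge1$ are integers, and the $P_i,\ell_i$ are complex polynomials. We require $\operatorname{Re}\ell_i>0$ on the ball and use the principal branch. Each $\ell_i$ is thus a nonconstant affine function of the variables with $r_j=3$. If there are no such variables, admissible simply means polynomial.

**Theorem 3.** *Suppose that no $r_j$ equals $2$ and some $r_j\ge3$. Then $\mathcal R$ is semialgebraic if and only if $\mathcal K$ is semialgebraic and, for every $w$, the balls on which $h(\cdot,w)$ is admissible have dense union.*

To illustrate, take $r=(r_1,1)$. The reach sets with $r_1\le2$ are projections of the one with $r_1=3$.

- For $\mathcal U=\{(\tau,\tau^2)\mid0\le\tau\le1\}$, the only nonlinear piece of $h$ is $-z^2/(4w)$. So $\mathcal R$ is semialgebraic for every $r_1$.
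- For $\mathcal U=\{(\tau^5,\tau^3)\mid0\le\tau\le1\}$, the only nonlinear piece is $\frac25w\,(-3w/(5z))^{3/2}$. So $\mathcal R$ is semialgebraic if and only if $r_1\le3$.

**Remark 1.** The product of the first example with a box shows that the equivalence in Theorem 2 fails for *every* $r$ with $m\ge2$ and $\min_jr_j=1$.

### D. When $\mathcal R$ is a Spectrahedron

For a polynomial map $\phi:\mathbb R^n\to\mathbb R^d$, let $T_\sigma:=\phi(\sigma)+\operatorname{im}D\phi(\sigma)$ be its affine tangent space at $\sigma$.

**Proposition 1.** *Suppose that a nonconstant polynomial map $\phi$ sends a nonempty open set $\Omega\subset\mathbb R^n$ to extreme points of a spectrahedron. Then no $T_\sigma$, $\sigma\in\mathbb R^n$, meets the relative interior of $\operatorname{conv}\phi(\Omega)$.*

In our applications, $\sigma$ lists switching times. The conclusion also constrains lists that are out of order or outside the time horizon, and this yields the obstructions below.

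**Theorem 4.** *If some $r_j\ge3$, then $\mathcal R$ is not a spectrahedron.*

Now let all $r_j=2$, and write $x-\exp(tA)x_0=(q,v)$, with positions $q\in\mathbb R^m$ and velocities $v\in\mathbb R^m$. For a polytope $\mathcal K$, define

$$\kappa(\mathcal K):=\max_{a,b\in\mathbb R^m}\#\{\text{breakpoints of }s\mapsto h(a+sb)\}.$$

This is the largest number of edges in a shadow-vertex path, also called a coherent monotone path, on $\mathcal K$. Let $\mathcal N$ be the set of outer unit facet normals of the difference body $\mathcal K-\mathcal K$.

**Theorem 5.** *If all $r_j=2$, the following are equivalent:*

*(i) $\mathcal R$ is a spectrahedron;*

*(ii) $\mathcal K$ is a polytope and $\kappa(\mathcal K)\le m$;*

*(iii) $\mathcal K$ is a polytope and $\mathcal R$ is the solution set of*

$$\begin{pmatrix}h(c)+h(-c)&t\,h(c)-\langle c,v\rangle\\ t\,h(c)-\langle c,v\rangle&t^2h(c)-2\langle c,q\rangle\end{pmatrix}\succeq0,\qquad c\in\mathcal N.\tag{7}$$

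So whenever such a reach set is a spectrahedron, it is bounded by parabolic cylinders.

Simplices satisfy (ii), having only $m+1$ vertices. Cross-polytopes do too (cf. [18]). Indeed, breakpoints correspond to upper edges of the image under $u\mapsto(\langle b,u\rangle,\langle a,u\rangle)$, which is centrally symmetric with at most $2m$ vertices. Condition (ii) is also preserved by Cartesian products.

For $m=2$, condition (ii) says that no open half-plane contains three edge normals. Equivalently, any two consecutive angles between normals sum to at least $\pi$. As these angles total $2\pi$, exactly the triangles and the parallelograms qualify.

**Remark 2.** For a box, $\mathcal R$ is a product of single input reach sets. By Theorems 4 and 5, it is a spectrahedron if and only if all $r_j\le2$. The statement in [1, Sec. IV-E] needs this exception. For $d=2$, the four intersections counted there should be compared with the degree of the product of the two bounding parabolas, which is four.

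### E. Summary of Taxonomy

Theorem 1 settles the zonoid question for every $r$. The table records the other two properties.

| Relative degrees | $\mathcal R$ semialgebraic | $\mathcal R$ a spectrahedron |
|---|---|---|
| all $1$ | iff $\mathcal K$ is | iff $\mathcal K$ is |
| all $2$ | iff $\mathcal K$ is a polytope | iff $\mathcal K$ is a polytope with $\kappa\le m$ |
| all $\ge2$, some $\ge3$ | iff $\mathcal K$ is a polytope | never |
| some $1$, no $2$, some $\ge3$ | criterion of Theorem 3 | never |
| $1$, $2$ and some $\ge3$ | polytopes suffice | never |
| both $1$ and $2$, nothing larger | polytopes suffice | boxes suffice |

## V. Size

The description (7) gives an exact volume for a coupled input set.

**Theorem 6.** *If all $r_j=2$ and $\mathcal K$ is a simplex, then*

$$\operatorname{vol}(\mathcal R)=\frac{\big(m!\operatorname{vol}(\mathcal K)\big)^2}{(2m+1)!}\,t^{3m}.\tag{8}$$

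For $m=1$, this agrees with [1]. For the budget constraint $u\ge0$, $\sum_ju_j\le1$, the enclosing box $[0,1]^m$ has reach set volume $t^{3m}/6^m$. The true reach set thus fills the fraction $6^m/(2m+1)!$ of this over-approximation. The fraction is $3/10$ for $m=2$ and $3/70$ for $m=3$.

## VI. Epilogue

*Recap:* When all relative degrees are at least two, we determined exactly which compact input sets with full-dimensional convex hull produce zonoids, semialgebraic sets and spectrahedra. We did the same when no relative degree equals two.

*What Next:* In the last two rows of the table, we have no complete criterion for semialgebraicity. In the last row, we also have none for spectrahedrality. One difficulty is that Lemma 1 below fails for $\nu=1$.

## Appendix

### A. Proof of Theorem 1

Necessity holds because $\mathcal K$ is a projection of $\mathcal M$. Conversely, let $\mathcal K$ be a zonoid with measure $\mu$. By (4), $H(p)$ is a linear function plus $\int_0^1\int|\langle p(s),y\rangle|\,d\mu(y)\,ds$. Pushing $ds\otimes\mu$ forward under $(s,y)\mapsto(s^ky_j)_{j,k}$ puts this in the required form. ∎

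### B. Proof of Theorem 2

Let $\mathcal K$ be a polytope. For two vertices $f,f'$, the polynomial $\langle p(s),f-f'\rangle$ is zero or has fewer than $d$ roots. Hence, for some $N$ independent of $p$, the interval $[0,1]$ splits into $N$ subintervals, on each of which one vertex is optimal throughout. Thus

$$H(p)=\max\sum_{i=1}^N\int_{s_{i-1}}^{s_i}\langle p(s),f_i\rangle\,ds,$$

where the maximum is over vertices $f_i$ and $0=s_0\le\dots\le s_N=1$. By (S1), $\mathcal M$ is semialgebraic. This proves the first claim and (i)⇒(ii). The implication (ii)⇒(iii) is immediate.

Now assume (iii), with all $r_j\ge2$. Then $H$ and $h$ are globally subanalytic. By (S2), $h$ is analytic on finitely many connected open cells with dense union.

Suppose that the Hessian of $h$ vanishes on all of them. On the $i$th cell, $\nabla h$ is then a constant point $f_i\in\mathcal K$, and $h=\langle\cdot,f_i\rangle$. By density, $h=\max_i\langle\cdot,f_i\rangle$ everywhere, which is (i).

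Otherwise, choose $b$ in one of the cells and $a$ with $\gamma:=a^\top\nabla^2h(b)\,a\neq0$. The function

$$\delta(\zeta):=h(b+\zeta a)+h(b-\zeta a)-2h(b)$$

equals $\gamma\zeta^2+O(\zeta^3)$ near zero. It is $O(\zeta)$ at infinity, because $h$ is Lipschitz. The curves $sb\pm\varepsilon a$ lie in $\mathcal P$ since all $r_j\ge2$. Homogeneity of $h$ and the substitution $\zeta=\varepsilon/s$ give

$$
\begin{aligned}
H(sb+\varepsilon a)+H(sb-\varepsilon a)-2H(sb)&=\int_0^1s\,\delta(\varepsilon/s)\,ds=\varepsilon^2\int_\varepsilon^\infty\frac{\delta(\zeta)}{\zeta^3}\,d\zeta\\
&=\gamma\,\varepsilon^2\log(1/\varepsilon)+O(\varepsilon^2).
\end{aligned}
$$

This contradicts (S4). ∎

### C. Proof of Theorem 3

We start with one variable. Averaging over conjugates and the reduction in Step 3 are classical integration devices; see [19].

**Lemma 1.** *Let $\nu\ge2$ be an integer, and let $\varphi$ be an algebraic analytic germ at $0$. Suppose that*

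$$g(\zeta,c):=\int_0^1\varphi\big(c+(\zeta-c)s^\nu\big)\,ds$$

*is algebraic near $(0,0)$. Then $\varphi$ is a polynomial plus a finite linear combination of functions $(\zeta-\alpha)^{-i-1/\nu}$, with $\alpha\in\mathbb C$ and integers $i\ge1$.*

*Proof.* Write a prime for $\partial/\partial\zeta$. Integration by parts gives

$$\nu(\zeta-c)g'+g=\varphi(\zeta).\tag{9}$$

Let $\mathbb F$ be the algebraic closure of $\mathbb C(\zeta)$. The derivation extends uniquely to an algebraic closure of $\mathbb F(c)$, so it commutes with the automorphisms over $\mathbb F(c)$. Every conjugate of $g$ therefore solves (9). Replacing $g$ by their average, we obtain a solution in $\mathbb F(c)$. Expand it in partial fractions over $\mathbb F$:

$$g=\sum_{i\ge0}b_ic^i+\sum_\alpha\sum_{j\ge1}g_{\alpha,j}(c-\alpha)^{-j}.$$

Consider a pole $\alpha$ of order $J$. If $\alpha=\zeta$, the coefficient of $(c-\alpha)^{-J}$ on the left of (9) is $(1-\nu J)g_{\alpha,J}\ne0$. If $\alpha\neq\zeta$, the coefficient of $(c-\alpha)^{-J-1}$ is $\nu J(\zeta-\alpha)\alpha'g_{\alpha,J}$. The right side has no pole in $c$. Hence $\alpha'=0$, that is, $\alpha\in\mathbb C$.

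Comparing coefficients in (9) now gives, for $i,j\ge1$,

$$\nu b_{i-1}'=\nu\zeta b_i'+b_i,\qquad \nu(\zeta-\alpha)g_{\alpha,j}'+g_{\alpha,j}=\nu g_{\alpha,j+1}',$$

together with

$$\varphi=\nu\zeta b_0'+b_0-\nu\sum_\alpha g_{\alpha,1}'.\tag{10}$$

By descending induction, every $b_i$ is a polynomial.

Let $V_\alpha$ be the span of the functions $(\zeta-\alpha)^{-i-1/\nu}$, $i\ge0$. The operator $\nu(\zeta-\alpha)\partial_\zeta+1$ multiplies the $i$th function by $-\nu i$, and its kernel in $\mathbb F$ is spanned by the one with $i=0$. Derivatives of elements of $V_\alpha$ involve only $i\ge1$. Descending induction thus gives $g_{\alpha,j}\in V_\alpha$, and (10) proves the lemma. ∎

Steps 1 and 2 below prove necessity, and Step 3 proves sufficiency.

**Step 1.** Let $\mathcal M$ be semialgebraic. Then so is its projection $\mathcal K$. Fix $w$, put $f:=h(\cdot,w)$, and take any ball $Z$ on which $f$ is analytic. By (S2), it suffices to show that $f$ is admissible on a smaller ball.

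For $a\in Z$ and a real direction $b$, let $\varphi(\zeta):=f(a+\zeta b)$. The function $g$ of Lemma 1 equals $H(a+cb+(\zeta-c)s^\nu b,\,w)$ whenever this curve lies in $\mathcal P$. By (S3), the lemma therefore applies with $\nu=2$ in every direction. It applies with $\nu=3$ along each axis with $r_j\ge4$.

Let $\Delta$ be a complex algebraic hypersurface outside which the branches of the algebraic function $f$ are finite and distinct. By Zariski's theorem [20, Ch. 4], the loops in a generic line generate the fundamental group of the complement of $\Delta$. Real lines through $Z$ are Zariski dense among all lines, so we may use one of them.

By Lemma 1 with $\nu=2$, the monodromy group of $f$ is then a quotient of a finite product of groups of order two. This group is the Galois group of the minimal polynomial of $f$ over $\mathbb C(z)$. So $f$ lies in a field generated by square roots, and

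$$f=Q_0+\sum_{i=1}^NQ_i\sqrt{\ell_i}.$$

Here the $Q_i$ are rational functions, nonzero for $i\ge1$. The $\ell_i$ are nonconstant, squarefree, pairwise nonproportional polynomials.

On a generic line, the distinct irreducible factors of these functions keep their degrees and have simple, disjoint zeros. Square roots of nonproportional squarefree polynomials are linearly independent over $\mathbb C(\zeta)$. Comparing with Lemma 1 term by term, we find that $Q_0$ is a polynomial, each $\ell_i$ has degree one, and the denominator of $Q_i$ is a power of $\ell_i$. Thus

$$f=P_0+\sum_iP_i\,\ell_i^{-n_i-1/2},$$

where we may take $n_i\ge1$. After shrinking $Z$ and rescaling, $\operatorname{Re}\ell_i>0$ on $Z$.

Suppose that some $\ell_i$ involved a variable $z_j$ with $r_j\ge4$. Then $f$ would have a square root branch point on a generic line parallel to the $z_j$ axis. Lemma 1 with $\nu=3$ excludes this. Hence $\operatorname{wdeg}\ell_i=2$.

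**Step 2.** We bound $\operatorname{wdeg}P_i$. Fix $i\geq 1$, and write $n:=n_i$ and $E:=P_i\ell_i^{-n-1/2}$. Let $p$ be a generic real curve in the $z$ variables, with $\deg p_j<r_j$ and $p(0)\in Z$. The quadratics $\ell_1(p(s)),\dots,\ell_N(p(s))$ have simple, disjoint roots. Near $\sigma=0$, the primitive

$$\int_0^\sigma f(p(s))\,ds=\sigma H(p(\sigma\,\cdot),w)$$

is algebraic by (S3). Continuation around one root of $\ell_i(p(s))$ changes the sign of the summand $E(p(s))$ and fixes the others. By subtraction, $E(p(s))$ has an algebraic primitive. So the coefficient of $s^{-1}$ in its expansion at infinity vanishes.

That coefficient is a polynomial in the coefficients of $p$, times a half-integer power of the $s^2$ coefficient of $\ell_i(p(s))$. It therefore vanishes for all complex $p$ of the allowed degrees such that $\ell_i(p(s))$ has degree two.

After a complex affine change of the weight two variables, we may assume $\ell_i=z_1$. Take $p_1=\theta_1(s^2+s)$, and $p_j=\theta_js^{r_j-1}$ for $j\ne1$. A monomial $c_\beta z^\beta$ of $P_i$ of weighted degree $e$ contributes nothing to the coefficient of $s^{-1}$ if $e<2n$. Otherwise it contributes

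$$c_\beta\,\theta^\beta\,\theta_1^{-n-1/2}\binom{\beta_1-n-1/2}{e-2n}.$$

The binomial coefficient is nonzero, and $\theta$ is arbitrary apart from $\theta_1\ne0$. Hence $c_\beta=0$ for $e\ge2n$, which proves (6).

**Step 3.** Assume the conditions of the theorem. Apply (S2) to $h(p(s))$ on $\mathcal P\times[0,1]$. The open cells are bands

$$C=\{(p,s)\mid p\in\mathcal B,\ \sigma_-(p)<s<\sigma_+(p)\}.$$

For each band, the function

$$G(p,s_0,s_1):=\int_{s_0}^{s_1}h(p(s))\,ds,\qquad(p,s_0),(p,s_1)\in C,$$

is analytic on a connected open semialgebraic set. It suffices to show that $G$ is semialgebraic on some nonempty open subset. Indeed, (S3) then applies to all of $G$. Letting $s_0\to\sigma_-$ and $s_1\to\sigma_+$ and summing over bands shows that $H$ is semialgebraic on a dense semialgebraic set, hence everywhere by continuity.

The map $(p,s)\mapsto p(s)$ is open, so the image of $C$ contains a product of balls $Z\times W$. For each $w\in W$, a representation (6) holds on some ball in $Z$ with rational center and radius. For a fixed such ball and fixed $N$, $n_i$ and $\deg P_0$, the set of $w$ admitting a representation is semialgebraic. Countably many of these sets cover $W$, so one has nonempty interior. After shrinking $Z$ and $W$, (S1) gives a representation (6) on $Z\times W$ with coefficients semialgebraic in $w$.

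Restrict $G$ to the nonempty open set on which $p(s)\in Z\times W$ for all $s$ between $s_0$ and $s_1$. Outside a semialgebraic subset of lower dimension, each $\chi(s):=\ell_i(p(s))$ is a quadratic with simple roots. With $n:=n_i$, consider the linear map

$$S\longmapsto S'\chi-(n-\tfrac12)S\chi'$$

on polynomials in $s$ of degree at most $2n-1$. It preserves this space, because the terms of degree $2n$ cancel. It is injective, because $\chi^{n-1/2}$ is not a polynomial.

By the weighted degree bound, $P_i(p(s))$ is therefore the image of a unique $S$, whose coefficients are semialgebraic in $p$. Then $S\chi^{-n+1/2}$ is a primitive of $P_i(p(s))\chi^{-n-1/2}$. The term $P_0(p(s))$ has a polynomial primitive. Thus $G$ is semialgebraic on a nonempty open set. ∎

### D. Proof of Proposition 1

Since $\phi$ is polynomial, the affine hull of $\phi(\Omega)$ contains $\phi(\mathbb R^n)$, and hence every $T_\sigma$. Intersecting with this hull, we may assume that it is the whole space, of positive dimension. Write the spectrahedron as $\mathcal C=\{M\succeq0\}$, with $M\succ0$ on $\operatorname{int}\mathcal C$.

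Extreme points lie on the boundary. So $\det M(\phi(\sigma))$ vanishes on $\Omega$, and therefore identically.

The set of $\sigma$ for which $T_\sigma$ meets $\operatorname{int}\mathcal C$ is open. If it is nonempty, it contains a point $\sigma$ where $M\circ\phi$ has its maximal rank. Near that point, there is a smooth nonzero vector $y$ with $M(\phi)y=0$. Differentiating and multiplying by $y^\top$ gives $y^\top\partial_i(M\circ\phi)\,y=0$ for all $i$.

Hence the affine function $x\mapsto y(\sigma)^\top M(x)\,y(\sigma)$ vanishes on $T_\sigma$. It is positive on $\operatorname{int}\mathcal C$, a contradiction. ∎

### E. Proof of Theorem 4

We may assume $n:=r_1=\max_jr_j\ge3$. Let $c$ be the first coordinate vector of $\mathbb R^m$. For generic $a$, the function $\langle a,\cdot\rangle$ has unique maximizers $f_+$ on $\mathcal K^c$ and $f_-$ on $\mathcal K^{-c}$. Put

$$\Omega:=\{0<\sigma_1<\dots<\sigma_{n-1}<1\},\qquad\pi_\sigma(s):=\prod_{i=1}^{n-1}(s-\sigma_i).$$

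For $\sigma\in\Omega$, take the input equal to $f_\pm$ where $\pm\pi_\sigma>0$. By (5), it generates the unique maximizer of the constant curve $a$ on the face $\mathcal M^{\pi_\sigma c}$. This point is extreme.

It is the image, under an affine map independent of $\sigma$, of

$$\psi(\sigma):=\sum_{i=1}^{n-1}(-1)^i\Big(\sigma_i,\frac{\sigma_i^2}2,\dots,\frac{\sigma_i^n}n\Big)\in\mathbb R^n.$$

That affine map is injective, since $f_+$ and $f_-$ differ in the first coordinate. By Proposition 1, it suffices to find a tangent space of $\psi$ meeting $O:=\operatorname{int}\operatorname{conv}\psi(\Omega)$.

We have $\partial_i\psi=\pm(1,\sigma_i,\dots,\sigma_i^{n-1})$. These vectors span $\mathbb R^n$ as $\sigma$ varies in $\Omega$, so we can pick $x^*\in O$. When the $\sigma_i$ are distinct, $T_\sigma$ is the hyperplane

$$\{x\mid\langle\pi_\sigma,\psi(\sigma)-x\rangle=0\},\tag{11}$$

where $\pi_\sigma$ is identified with its coefficient vector. Now

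$$\langle\pi_\sigma,\psi(\sigma)-x^*\rangle=\sum_i(-1)^i\int_0^{\sigma_i}\pi_\sigma(s)\,ds-\langle\pi_\sigma,x^*\rangle.$$

The sum is homogeneous of degree $n$ in $\sigma$, and the last term has lower degree. At $\sigma=(1,2,0,\dots,0)$, the sum equals $\int_1^2s^{n-3}(s-1)(s-2)\,ds<0$. At $(2,1,0,\dots,0)$, it takes the opposite value.

The whole expression therefore changes sign on $\mathbb R^{n-1}$, so (11) contains $x^*$ for some $\sigma$. A small perturbation makes the $\sigma_i$ distinct while (11) still meets $O$. ∎

### F. Proof of Theorem 5

Scaling time changes (7) by a congruence. We may therefore take $t=1$ and work with $\mathcal M$, where $(q,v)=\int_0^1(su(s),u(s))\,ds$. The implication (iii)⇒(i) is clear. By Theorem 2, each of the three conditions forces $\mathcal K$ to be a polytope, so we assume this.

For $p(s)=a+sb$, let $s_1<\dots<s_k$ be the breakpoints of $h\circ p$ in $(0,1)$. They leave open intervals $I_0,\dots,I_k$. A vertex that is optimal at one point of $I_i$ is optimal throughout $I_i$. So $\mathcal K^{p(s)}$ is a fixed face $F_i$ there, on which $\langle a,\cdot\rangle$ and $\langle b,\cdot\rangle$ are constant. The $F_i$ are disjoint, because the slopes of $h\circ p$ differ.

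Let $L$ be the sum of the direction spaces of the $F_i$. Then $a,b\perp L$.

**Step 1: $k+\dim L\le\kappa(\mathcal K)$ for every $p$.** Among the curves maximizing $k+\dim L$, take one with the largest $k$. It suffices to show that $L=0$ for this curve.

Otherwise, some $F_i$ has positive dimension. The polytope

$$\mathcal Q:=-(F_0+\dots+F_i)+(F_i+\dots+F_k)$$

has direction space $L$. Its facet normals within $L$ span $L$, so one of them, $c$, is nonconstant on $F_i$.

Fix $\sigma\in I_i$, and perturb $p$ to $p(s)+\varepsilon(s-\sigma)c$. For small $\varepsilon>0$, the new curve exposes each of the $k+2$ distinct faces

$$F_0^{-c},\dots,F_i^{-c},\ F_i^{c},\dots,F_k^{c}$$

on some open interval. Their direction spaces sum to that of the facet $\mathcal Q^c$. Thus $k$ increases by at least one, while $\dim L$ decreases by at most one. This contradicts the choice of $p$.

**Step 2: (ii)⇒(iii).** Let $\mathcal S$ be the solution set of (7). For $c\in\mathcal N$ and an input $u$, put $\omega:=h(c)+h(-c)$ and $g(s):=h(c)-\langle c,u(s)\rangle\in[0,\omega]$. Then

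$$\Big(\int_0^1g\Big)^2=2\int_0^1g(s)\int_0^sg(\tau)\,d\tau\,ds\le2\omega\int_0^1s\,g(s)\,ds.\tag{12}$$

This is (7), so $\mathcal M\subseteq\mathcal S$.

Each boundary point of $\mathcal M$ lies in a face $\mathcal M^p$ with $p\ne0$, and then $\dim L\le m-1$. There are two cases.

Suppose first that $\dim L=m-1$. Then $p(s)=\rho(s)c$ for a unit vector $c$ and a nonzero affine function $\rho$. The face $(\mathcal K-\mathcal K)^c=\mathcal K^c-\mathcal K^{-c}$ has dimension $m-1$, so $\pm c\in\mathcal N$. Choose the sign so that $\rho<0$ on $(0,\sigma)$ and $\rho>0$ on $(\sigma,1)$, for some $\sigma\in[0,1]$. By (5), $g=\omega\mathbf 1_{[0,\sigma]}$ almost everywhere, and (12) is an equality. Moving $q$ in the direction $c$ violates (7), so the point is not in $\operatorname{int}\mathcal S$.

Suppose next that $\dim L\le m-2$. Choose vertices $f_i\in F_i$, and put $e_i:=f_i-f_{i-1}$. By (5),

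$$\mathcal M^p\subseteq\big(\tfrac12f_k,f_k\big)-\sum_{i=1}^k\big(\tfrac12s_i^2e_i,\ s_ie_i\big)+L\times L.\tag{13}$$

There are finitely many sequences $(F_i)$. For each, as the $s_i$ vary, the right side sweeps out a semialgebraic set. By Step 1 and (ii), its dimension is at most

$$k+2\dim L\le m+\dim L\le2m-2.$$

It follows that $\partial\mathcal M\cap\operatorname{int}\mathcal S$ has dimension at most $2m-2$. It is relatively open in the boundary of a convex body in $\mathbb R^{2m}$, so it must be empty. The connected set $\operatorname{int}\mathcal S$ meets $\mathcal M$, and hence lies in $\mathcal M$. Taking closures gives $\mathcal S=\mathcal M$.

**Step 3: (i)⇒(ii).** Suppose that $\kappa(\mathcal K)>m$. After reparameterization, some $p$ has more than $m$ breakpoints in $(0,1)$. A small perturbation cannot reduce this number, since it exposes a subface of each $F_i$ on some open interval.

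No three vertices are collinear. We may therefore perturb $p$ so that $\langle b,\cdot\rangle$ separates the vertices and no three vertices tie at any $s$. Each $F_i$ is then a vertex $f_i$, and the vectors $e_i=f_i-f_{i-1}$ are linearly dependent.

Redefine $k$ as the first index for which $e_1,\dots,e_k$ are dependent. Restrict $p$ to an interval with endpoints in $I_0$ and $I_k$, and rescale that interval to $[0,1]$. The relation $\sum_i\lambda_ie_i=0$ is unique up to scale, and its support $J$ has at least two elements.

All nearby curves visit the same vertices in the same order. Their switching times solve $\langle a+s_ib,e_i\rangle=0$, so

$$ds_i=-\frac{\langle da+s_i\,db,\ e_i\rangle}{\langle b,e_i\rangle}.$$

These differentials are independent. Indeed, suppose that $\sum\mu_ie_i=\sum\mu_is_ie_i=0$. Then $(\mu_i)$ and $(\mu_is_i)$ are both multiples of $\lambda$. Since the $s_i$ are distinct and $|J|\ge2$, this forces $\mu=0$.

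Thus all nearby tuples of switching times occur, and each gives an exposed point by (13) with $L=0$. Freeze the times outside $J$. For a fixed point $x^*$, the map

$$\phi(\sigma):=x^*-\sum_{i\in J}\big(\tfrac12\sigma_i^2e_i,\ \sigma_ie_i\big)$$

sends a nonempty open set $\Omega\subset\mathbb R^J$ to extreme points of $\mathcal M$. Every point of $\operatorname{conv}\phi(\Omega)$ has the form

$$x=x^*-\sum_{i\in J}(\eta_ie_i,\ \xi_ie_i).$$

Such a point lies in $T_\sigma$ whenever

$$\eta_i=\sigma_i\xi_i-\tfrac12\sigma_i^2\qquad\text{for all }i\in J.\tag{14}$$

Adding a multiple of $\lambda$ to $\xi$ does not change $x$. A large multiple makes $\xi_i^2\ge2\eta_i$ for all $i\in J$, and then (14) has a real solution $\sigma$. So the tangent spaces cover $\operatorname{conv}\phi(\Omega)$. By Proposition 1, $\mathcal M$ is not a spectrahedron. ∎

### G. Proof of Theorem 6

Time scaling contributes the factor $t^{3m}$. An affine change of inputs multiplies the volume by the square of its determinant. It remains to show that $\operatorname{vol}\mathcal M=1/(2m+1)!$ for the simplex with barycentric coordinates $u_0,\dots,u_m$. Volumes are measured after dropping the coordinates with index zero.

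If $c\in\mathcal N$, the disjoint faces $\mathcal K^c$ and $\mathcal K^{-c}$ together contain all vertices, and every such partition occurs. By Theorem 5, $\mathcal M$ is given by $\sum_iv_i=1$, $\sum_iq_i=\frac12$, and

$$\sum_{i\in S}q_i\ge\frac12\Big(\sum_{i\in S}v_i\Big)^2,\qquad S\subset\{0,\dots,m\}.\tag{15}$$

The vector $v$ ranges over the simplex. Fix it with all $v_i>0$. With $\delta_i$ the coordinate vectors, consider the zonotope

$$\frac12\sum_iv_i^2\delta_i+\sum_{i<j}v_iv_j\,[\delta_i,\delta_j].$$

It spans the hyperplane $\sum_iq_i=\frac12$. Its facets have direction spaces spanned by vectors $\delta_i-\delta_j$, so each facet minimizes some $\sum_{i\in S}q_i$. The minimum of that functional is the right side of (15). Hence the zonotope is the fiber of $\mathcal M$ over $v$.

The volume of a zonotope is the sum of the absolute determinants of the bases among its generators [21]. Here the bases correspond to the spanning trees $\mathcal T$ on $\{0,\dots,m\}$. By Cayley's formula, the fiber has volume

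$$\sum_{\mathcal T}\prod_iv_i^{\deg_{\mathcal T}(i)}=v_0\cdots v_m\,(v_0+\dots+v_m)^{m-1}=v_0\cdots v_m.$$

Its integral over the simplex is the Dirichlet integral $1/(2m+1)!$. ∎
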